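\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ppos}{p_{\mathrm{pos}}}
\newcommand{\Por}{\mathcal{P}_{\mathrm{oracle}}}
\newcommand{\Pba}{\mathcal{P}_{\mathrm{Bayes}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\power}{Power}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

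\title{Sharp Thresholds for the Power of SDP Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian model-X knockoffs are commonly generated by a semidefinite program (SDP). \citet{sj} showed that for $p$ equicorrelated features and $n$ observations, this choice leaves every permutation invariant feature statistic asymptotically powerless, provided that $n=o(p^{2-\epsilon})$ and the target false discovery rate is $q\le 0.1$. We determine where this failure ends. For every $q\in(0,1)$, the best permutation invariant statistic, chosen with knowledge of the coefficients, has power at most $C/p+C\exp(-cp/\sqrt n)$. In the linear model there is a lower bound of the same exponential order, so the power vanishes if and only if $n=o(p^2)$. We also prove a conjecture of Spector and Janson on unbalanced signs and extend the result to logistic regression. For statistics chosen without knowledge of the coefficients, invariant or not, the threshold moves from $p^2$ to $4^p$. This is a case of a theorem for general factor designs: with $r=o(p)$ factors of equal leverage and $n\ge 2p$, the optimal power in the linear model passes from zero to one at $n\asymp 4^{p/r}$.
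\end{abstract}

\section{Introduction}

The knockoff filter \citep{bc15,cfjl} selects features by comparing each one with a synthetic copy, and it controls the false discovery rate (FDR) whatever statistic is used for the comparison. Its power depends on how the copies are made. For Gaussian features, the original proposal was to make each feature as weakly correlated with its copy as possible, by solving a semidefinite program (SDP).

\citet{sj} found that this proposal can fail completely, for a reason they named the \emph{reconstruction effect}. Their main theorem concerns equicorrelated Gaussian features with correlation $\rho\ge 1/2$, a single-index response with Gaussian noise in the index, and coefficients $\beta$ drawn uniformly from a centered cube. If $q\le 0.1$ and $n=o(p^{2-\epsilon})$ for some $\epsilon>0$, then the largest power of any permutation invariant statistic tends to zero in probability. This leaves open how much data is needed to undo the effect, and how far it reaches beyond equicorrelated blocks.

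\subsection{Contribution}

We answer these questions for two kinds of analyst.

\textbf{The threshold with an oracle is $n\asymp p^2$.} As in \citet{sj}, the statistic is permutation invariant but may be chosen after seeing $\beta$.
\begin{itemize}
\item Theorem \ref{thm:main} gives finite-sample upper and lower bounds on the optimal power for every $q\in(0,1)$. In the linear model this power is $\exp(-\Theta(p/\sqrt n))$, up to constant factors and an additive $O(1/p)$. The expected \emph{number} of discoveries stays bounded until $n$ is of order $p^2/\log^2p$.
\item The signs of $\beta$ need not be balanced. It suffices that neither has frequency $1/(1+q)$ or more, as \citet{sj} conjectured (Proposition \ref{prop:ties}). The power also vanishes for $n=o(p^2)$ in logistic regression and other smooth models without Gaussian noise (Theorem \ref{thm:glm}).
\end{itemize}

\textbf{The threshold without an oracle is exponential.} Here the statistic is arbitrary, but it may use only the distribution of $\beta$.
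\begin{itemize}
\item For equicorrelated features, the optimal power tends to zero if $n=o(4^p)$. In the linear model it tends to one if $n/4^p\to\infty$.
\item Theorem \ref{thm:factor} covers diagonal-plus-low-rank covariance matrices, with no exchangeability. It expresses the threshold through the leverage scores of the factor space.
\end{itemize}

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$. A single observation is a row $(X,Y)$, and $n$ independent observations form $\bX\in\R^{n\times p}$ and $\by$. The symbol $\odot$ is the entrywise product, and $|\cdot|$ and $\sign$ act entrywise on vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The $\cN(0,h^2)$ density is $\phi_h$, and $\phi=\phi_1$. Positive constants $c,C$ may change from line to line and never depend on $n$, $p$ or the statistic.

\subsection{Review of model-X knockoffs}

Let $X\sim\cN(0,\Sigma)$ for a correlation matrix $\Sigma$.

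\textit{Step 1: Knockoffs.} Given a diagonal $S$ with $0\preccurlyeq S\preccurlyeq2\Sigma$, draw $\tilde X$ independently of $Y$ given $X$, so that
\[
[X,\tilde X]\sim\cN\left(0,\begin{bmatrix}\Sigma&\Sigma-S\\ \Sigma-S&\Sigma\end{bmatrix}\right).
\]
\emph{SDP knockoffs} use the $S$ that minimizes $\sum_j|1-S_{jj}|$. We use them throughout.

\textit{Step 2: Feature statistics.} A feature statistic is a map $W=w([\bX,\tilde\bX],\by)\in\R^p$ such that exchanging $\bX_j$ with $\tilde\bX_j$ negates $W_j$ and leaves the other entries unchanged. It is \emph{permutation invariant} if applying one permutation to the columns of both $\bX$ and $\tilde\bX$ permutes $W$ in the same way. Let $\mathcal W$ be the class of such statistics. For a randomized statistic, both properties need only hold in distribution given the data.

\textit{Step 3: Selection.} Let $T$ be the smallest nonzero $t\in\{|W_1|,\dots,|W_p|\}$ with
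\begin{equation}\label{eq:threshold}
1+\#\{j:W_j\le-t\}\le q\cdot\#\{j:W_j\ge t\},
\end{equation}
or $\infty$ if there is none. The set $\hat S=\{j:W_j\ge T\}$ has FDR at most $q$. For fixed coefficients $\beta$, $\power(w,\beta)$ is the expected fraction of $\{j:\beta_j\ne0\}$ that lies in $\hat S$.

\subsection{Related literature}

The closest result is the theorem of \citet{sj} stated above, together with its block-equicorrelated version in their appendix. Their proof pairs features whose coefficients nearly cancel. We keep their idea of sorting coefficients into buckets by magnitude. We know of no later work that widens their range of $n$ or $q$, or that proves a converse.

Other power analyses concern different questions. \citet{gz} give an example in which SDP knockoffs fail because some $S_{jj}$ vanish, and \citet{lr} characterize the consistency of particular lasso-based statistics. \citet{lf} bound the power of all fixed-X knockoff methods when the inverse Gram matrix has large eigenvalues with dense eigenvectors. They point out that this obstruction is absent for positively equicorrelated features.

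We rely on a known interpretation of knockoffs as a game of guessing signs. It is developed for fixed-X knockoffs by \citet{lf}, who build on \citet{bc19} and also discuss the example of Spector and Janson in these terms. \citet{sf} give a model-X formulation through masked data. Lemma \ref{lem:reduction} is a version of this idea. Section \ref{sec:lit} credits the other tools we use.

\subsection{Outline}

Section \ref{sec:oracle} reduces the problem to a Gaussian sequence model and treats the analyst with an oracle. Section \ref{sec:bayes} treats the analyst without one, and Section \ref{sec:discussion} lists open problems. Longer proofs are in the appendices.

\section{Even with an oracle, SDP knockoffs need quadratically many samples}\label{sec:oracle}

\subsection{SDP knockoffs hide the signs of the coefficients}

\begin{definition}[Factor design]
A factor design is a correlation matrix $\Sigma=D+\Gamma$, where $D$ is diagonal with $0\prec D\preccurlyeq I_p/2$ and $\Gamma\succcurlyeq0$ has rank $r$. Let the columns of $Q\in\R^{p\times r}$ be an orthonormal basis for the range of $\Gamma$, and let $Q_j\in\R^r$ be its $j$th row. The leverage scores are $\mu_j=\|Q_j\|^2$, and we require $\mu_{\max}=\max_j\mu_j<1/2$.
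\end{definition}

The scores sum to $r$, and they are positive because $\Gamma_{jj}\ge1/2$. The equicorrelated design with $\rho\in[1/2,1)$ and $p\ge3$ has $D=(1-\rho)I_p$, $r=1$ and $\mu_j=1/p$. A \emph{block-equicorrelated} design is block-diagonal with equicorrelated blocks of a common size $m\ge3$ and correlations in $[1/2,1)$. It has $\mu_j=1/m$.

\begin{lemma}\label{lem:sdp}
For a factor design, the SDP solution is $S=2D$. Hence $\bA=(\bX+\tilde\bX)/2$ and $\bB=(\bX-\tilde\bX)/2$ are independent, with i.i.d.\ rows distributed as $\cN(0,\Gamma)$ and $\cN(0,D)$ respectively.
\end{lemma}
\begin{proof}
\citet[Proposition 3.1 and Theorem 4.2]{scpw} prove that if $\mu_{\max}<1/2$, then $D$ is the unique maximizer of the trace among diagonal matrices $D'\preccurlyeq\Sigma$. So every feasible $S\ne2D$ has
$\sum_j|1-S_{jj}|\ge p-\Tr S>p-2\Tr D=\sum_j|1-2D_{jj}|$.
The second claim follows by computing covariances.
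\end{proof}

A \emph{noisy single-index model} is $Y=f(X\beta+\zeta,U)$, where $f$ is measurable and $X$, $\zeta\sim\cN(0,\sigma^2)$ and $U\sim\mathrm{Unif}(0,1)$ are independent. The \emph{linear model} is the case $Y=X\beta+\zeta$. Note that $\bX\beta=\bA Q\theta+\bB\beta$, where $\theta=Q^\top\beta\in\R^r$. Swapping a feature with its knockoff fixes $\bA$ and negates one column of $\bB$. A statistic must therefore guess the signs of $\beta$ from noisy magnitudes and the $r$ numbers in $\theta$.

\begin{lemma}\label{lem:reduction}
Fix a factor design, a noisy single-index model, a statistic $w$ and $0<h\le\sigma/(2\sqrt{n+p})$. There is a Markov kernel $g$ with the following property for every $\beta\in\R^p$. If
\[
Z\sim\cN(\beta,h^2I_p)\quad\text{and}\quad V\mid Z\sim g\big(\,\cdot\mid |Z|,Q^\top\beta\big),
\]
then $W$ and $\sign(Z)\odot V$ are within $e^{-n-p}$ in total variation. If the design is equicorrelated and $w\in\mathcal W$, then permuting the entries of $|Z|$ permutes the output of $g$ in the same way, in distribution.
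\end{lemma}

\subsection{Main result for equicorrelated Gaussian designs}

Let $\Pi(b,\ppos)$ be the law under which the $|\beta_j|$ are i.i.d.\ uniform on $[0,b]$ and, independently, the signs are i.i.d.\ and positive with probability $\ppos$. The cube of \citet{sj} is the case $\ppos=1/2$. We assume
\begin{equation}\label{eq:balance}
\max(\ppos,1-\ppos)<\frac1{1+q},
\end{equation}
which holds for the cube at every $q\in(0,1)$. Define\footnote{In our models the law of the data is continuous in $\beta$ in total variation. The supremum is thus lower semicontinuous, and in particular measurable, on the set where no $\beta_j$ vanishes.}
\[
\Por=\E_{\beta\sim\Pi(b,\ppos)}\Big[\sup_{w\in\mathcal W}\power(w,\beta)\Big].
\]

\begin{theorem}\label{thm:main}
Let $X$ be equicorrelated with $\rho\in[1/2,1)$, let $q\in(0,1)$, and assume \eqref{eq:balance}. There are constants $c,C>0$, depending only on $(q,\rho,b/\sigma,\ppos)$, such that the following hold for all $n\ge1$ and $p\ge3$.
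\begin{enumerate}[(i)]
\item In every noisy single-index model,
\[
\Por\le C\exp\left(-\frac{cp}{\sqrt n}\right)+\frac Cp .
\]
\item In the linear model,
\[
\Por\ge c\exp\left(-\frac{Cp}{\sqrt n}\right)-\frac Cp
\qquad\text{and}\qquad
\Por\ge1-\frac{Cp}{\sqrt n}-\frac Cp .
\]
\end{enumerate}
\end{theorem}

Part (i) and Markov's inequality imply the theorem of \citet{sj}. Since power is bounded and $p\,\Por$ is the optimal expected number of discoveries, the two parts also give the following.

\begin{corollary}
In the linear model, as $p\to\infty$, $\sup_{w\in\mathcal W}\power(w,\beta)$ tends to zero in probability if and only if $n=o(p^2)$. It tends to one in probability if $n/p^2\to\infty$. Moreover, there are constants $c',C'>0$ such that $p\,\Por$ is bounded if $n\le c'p^2/\log^2p$ and tends to infinity if $n\ge C'p^2/\log^2p$.
\end{corollary}

The ratio $p/\sqrt n$ has a simple meaning. Magnitudes can be estimated to within about $n^{-1/2}$, so each feature can be confused with about $p/\sqrt n$ others. The oracle knows the list of signed coefficients but not which feature carries which. The list helps where one sign dominates a whole window of magnitudes, which is exponentially unlikely in $p/\sqrt n$. The difficulty in (i) is that a statistic might instead seek out features with unusually large estimation errors. We show that such features are hidden among their neighbors.

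\subsection{Unbalanced signs and generalized linear models}\label{sec:glm}

Now let $Y\mid X\sim P_{X\beta}$ for an arbitrary family of distributions $(P_u)_{u\in\R}$, and put $\gamma_q=(1-q)/(1+q)$. Condition \eqref{eq:balance} says that $|2\ppos-1|<\gamma_q$.

\begin{proposition}\label{prop:ties}
Let $X$ be block-equicorrelated, and fix $\beta\in\R^p$ and $0\le\gamma<\gamma_q$. Divide $\{j:\beta_j\neq0\}$ into classes according to the block and the value of $|\beta_j|$. Let $R$ be the total size of the classes $G$ with $|\sum_{j\in G}\sign\beta_j|>\gamma|G|$. For every $n$ and every $w\in\mathcal W$,
\[
\log\E\exp(c|\hat S|)\le C(1+R),
\]
where $c,C>0$ depend only on $q$ and $\gamma$.
\end{proposition}

For equicorrelated features whose coefficients share one magnitude, \citet[Appendix A.5 of the arXiv version]{sj} conjectured that the lasso has power only if the more common sign has frequency above $1/(1+q)$. If this frequency is at most a constant below $1/(1+q)$, we can take $R=0$. Every permutation invariant statistic then makes $O(1)$ discoveries in expectation, for all $n$. The boundary is sharp. If there are $p^+$ positive coefficients, $p^-$ negative ones and no zeros, with $p^-+1\le qp^+$, then in the linear model the least squares statistic $W=\hat\beta$ of Appendix \ref{app:lower} selects all the positive ones with probability tending to one as $n\to\infty$.

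The exponential moment in Proposition \ref{prop:ties} lets us pass from exact ties to approximate ones without Gaussian noise.

\begin{theorem}\label{thm:glm}
Let $X$ be block-equicorrelated with any number of blocks of size $m$. Let $q\in(0,1)$, assume \eqref{eq:balance}, and suppose that $\KL(P_u\|P_v)\le\kappa(u-v)^2$ for all $u,v$. Then
\[
\Por\le C\,(n/m^2)^{1/3},
\]
where $C$ depends only on $(q,\ppos,\kappa b^2)$.
\end{theorem}

The hypothesis holds for logistic regression with $\kappa=1/8$, and for all noisy single-index models with $\kappa=1/(2\sigma^2)$. The block result of \citet{sj} required Gaussian noise, $q\le0.1$, $n=o(m^{2-2\epsilon})$ and $m/\log^{1/\epsilon}p\to\infty$. Here $n=o(m^2)$ suffices.

\section{Without an oracle, SDP knockoffs need exponentially many samples}\label{sec:bayes}

\subsection{Main result for factor designs}

The statistics behind Theorem \ref{thm:main}(ii) use the list of true coefficients. To model an analyst who lacks this list, we exchange the supremum and the expectation:
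\[
\Pba=\sup_w\ \E_{\beta\sim\mathrm{Unif}([-b,b]^p)}\big[\power(w,\beta)\big].
\]
This supremum is over \emph{all} feature statistics, permutation invariant or not. They may depend on $\Sigma$, $f$, $\sigma$ and $b$.

\begin{theorem}\label{thm:factor}
Fix $q\in(0,1)$ and $b,\sigma>0$, and take a sequence of factor designs with $p\to\infty$.
\begin{enumerate}[(i)]
\item If $n+p=o(4^{1/\mu_{\max}})$, then $\Pba\to0$ in every sequence of noisy single-index models.
\item Suppose that $\mu_{\max}\to0$, that $\mu_{\max}/\mu_{\min}$ is bounded, and that the $D_{jj}$ and the nonzero eigenvalues of $\Gamma$ are bounded away from zero. If $n\ge2p$ and $n/4^{1/\mu_{\min}}\to\infty$, then $\Pba\to1$ in the linear model.
\end{enumerate}
\end{theorem}

When the leverage scores are equal, the two parts locate the threshold up to a constant factor in $n$.

\begin{corollary}\label{cor:factor}
In the linear model, suppose that $\mu_j=r/p\to0$ for all $j$, that $n\ge2p$, and that the $D_{jj}$ and the nonzero eigenvalues of $\Gamma$ are bounded away from zero. Then $\Pba\to0$ if $n/4^{p/r}\to0$, and $\Pba\to1$ if $n/4^{p/r}\to\infty$. For equicorrelated features with fixed $\rho\in[1/2,1)$, the threshold is $n\asymp4^p$.
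\end{corollary}

For intuition, take $r=1$. The analyst must find signs that make the estimated magnitudes add up to the estimate of $\sum_j\beta_j$. The $2^p$ candidate sums are spread over a range of order $\sqrt p$, and each has error of order $\sqrt{p/n}$. About $2^p/\sqrt n$ unrelated sign vectors therefore fit as well as the true one.

The result also matters at ordinary sample sizes. In the setting of Corollary \ref{cor:factor}, the power vanishes whenever $r\le(2-\epsilon)p/\log_2n$ for a fixed $\epsilon>0$. If $n$ is polynomial in $p$, this allows a number of factors of order $p/\log p$.

\subsection{Relationship with the literature}\label{sec:lit}

\citet{sj} prove that their minimum variance-based reconstructability (MVR) knockoffs, with least squares statistics, have power tending to one in the linear model when $p=o(n)$ and $\lambda_{\min}(\Sigma)$ is bounded away from zero. For equicorrelated features, their two theorems give a polynomial gap between the sample sizes needed by MVR and SDP knockoffs. Corollary \ref{cor:factor} shows that the gap is exponential for an analyst who does not know $\beta$.

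The counting heuristic above is familiar from random number partitioning \citep{bcp}, and the transition resembles the all-or-nothing phenomenon of \citet{rxz}. We use a truncated second moment argument, as is common in that literature. To handle arbitrary factor spaces, we bound densities of projections by applying the Brascamp--Lieb inequality to characteristic functions, following \citet{ball} and \citet{rv}. Lemma \ref{lem:bl} refines their bound for mixtures of a narrow and a wide density. Finally, the posterior over permutations in the proof of Theorem \ref{thm:main} is that of a one-dimensional planted matching. \citet{fwy} study local limits of such posteriors, but we do not use their results.

\section{Discussion}\label{sec:discussion}

For equicorrelated features, the reconstruction effect lasts until $n\asymp p^2$ with an oracle and until $n\asymp4^p$ without one. Several questions remain. The constants in the exponents of Theorem \ref{thm:main} do not match, and we have not found the limiting power when $n/p^2$ or $n/4^{p/r}$ converges to a positive constant. Theorem \ref{thm:factor} leaves a gap when the leverage scores are unequal, and the statistic in its part (ii) searches over all sign vectors.

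Our results concern the exact SDP solution. Shrinking $S$ slightly, as software often does, makes $2\Sigma-S$ nonsingular and reveals some information about every sign. It would be useful to know how the thresholds depend on the amount of shrinkage.

\appendix

\section{Proofs for Section \ref{sec:oracle}}

\subsection{Proof of Lemma \ref{lem:reduction}}

On input $(a,\theta)$, the kernel draws a fresh pair $(\bA,\bB')$ with the law given in Lemma \ref{lem:sdp}. If $h\|\bB'\|>\sigma$, it returns $0$. Otherwise it draws $\zeta'\sim\cN(0,\sigma^2I_n-h^2\bB'\bB'^\top)$, obtains $\by$ by applying $f$ with fresh uniform variables to the entries of $\bA Q\theta+\bB'a+\zeta'$, and returns
\[
V=w([\bA+\bB',\bA-\bB'],\by).
\]

Take $a=|Z|$ and $\theta=Q^\top\beta$, and set $\bB=\bB'\diag(\sign Z)$. The columns of $\bB'$ are independent and symmetric, so $(\bA,\bB)$ has the law in Lemma \ref{lem:sdp} and is independent of $Z$. Also $\bB\bB^\top=\bB'\bB'^\top$, and
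\[
\bA Q\theta+\bB'|Z|+\zeta'=(\bA+\bB)\beta+\{\bB(Z-\beta)+\zeta'\}.
\]
Given $(\bA,\bB)$ with $h\|\bB\|\le\sigma$, the term in braces is $\cN(0,\sigma^2I_n)$. On this event $\by$ therefore has the correct conditional law. By the swap property, $\sign(Z)\odot V$ is then distributed as $w([\bA+\bB,\bA-\bB],\by)$.

A standard Gaussian $n\times p$ matrix has norm above $\sqrt n+\sqrt p+t$ with probability at most $e^{-t^2/2}$ \citep{ds}. Taking $t=\sqrt{2(n+p)}$ and using $D\preccurlyeq I_p/2$ gives $\Prob(\|\bB\|>2\sqrt{n+p})\le e^{-n-p}$. This proves the first claim.

In the equicorrelated case the columns of $\bA$ are identical and those of $\bB'$ are i.i.d. Permuting $a$ together with the columns of $\bB'$ leaves $\by$ unchanged and permutes $V$. This proves the second claim. \qed

\subsection{Basic properties of the knockoff filter}

For $k\in[p]$, let $K_k=\{j:|W_j|\ge t\}$ if some $t>0$ gives this set exactly $k$ elements, and let $K_k=\emptyset$ otherwise. Let $\hat k=\#\{j:|W_j|\ge T\}\ge|\hat S|$. By \eqref{eq:threshold},
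\begin{equation}\label{eq:necessary}
\hat k=k\ge1\quad\Longrightarrow\quad\sum_{j\in K_k}\sign W_j\ge\gamma_qk .
\end{equation}
In the other direction, if $W$ has $N_+$ positive and $N_-$ negative entries, then
\begin{equation}\label{eq:sufficient}
|\hat S|\ge N_+-(N_-+1)/q .
\end{equation}
Indeed, when the right side is nonnegative, the smallest nonzero $|W_j|$ satisfies \eqref{eq:threshold} and $|\hat S|=N_+$.

\begin{lemma}\label{lem:exch}
Fix $\epsilon\in\{\pm1\}^p$ and disjoint sets $G_1,\dots,G_M\subset[p]$ with $|\sum_{j\in G_i}\epsilon_j|\le\gamma|G_i|$. Let $G$ be their union. Suppose that $W=\epsilon\odot V$, where the law of $V$ is invariant under permutations within each $G_i$. For all $k\in[p]$ and $\eta>0$,
\[
\Prob\Big(\sum_{j\in K_k\cap G}\sign W_j>(\gamma+\eta)k\Big)\le2e^{-\eta^2k/8}.
\]
\end{lemma}
\begin{proof}
We may assume that $V$ is obtained from a vector $V^0$ by independent uniform permutations within the $G_i$, and condition on $V^0$. The sum equals $H_+-H_-$, where $H_\pm$ is the sum of $\epsilon_j$ over those $j\in K_k\cap G$ with $\pm V_j>0$. Each $H_\pm$ is a sum of samples drawn without replacement from the $G_i$, independently across $i$. The sample sizes are fixed and total $k_\pm$, with $k_++k_-\le k$. Thus $|\E H_\pm|\le\gamma k_\pm$. By \citet[Theorem 4]{hoeffding}, the moment generating function of $H_\pm$ is at most its value under sampling with replacement. So each of $H_+$ and $-H_-$ exceeds its mean by more than $\eta k/2$ with probability at most $e^{-\eta^2k/8}$.
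\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}

Put $\gamma=|2\ppos-1|$ and $\eta=(\gamma_q-\gamma)/7>0$. Choose $L\ge4$ with
\begin{equation}\label{eq:L}
2(8e^{4-L})^\eta\le e^{-1},
\end{equation}
and let $N=\lceil(L+1)/\eta\rceil$. Set
\[
H=\lceil2b\sqrt{n+p}/\sigma\rceil,\qquad h=b/H,\qquad\lambda=p/H .
\]
We will prove that
\begin{equation}\label{eq:goal}
p\,\Por\le C+Cpe^{-c\lambda}.
\end{equation}
This implies (i), because $\lambda\ge c\min(p/\sqrt n,\sqrt p)$. We may assume $\lambda\ge1$, since \eqref{eq:goal} is otherwise trivial.

\medskip
\underline{Step 1: The sequence model.} By Lemma \ref{lem:reduction}, we may replace $W$ by its sequence model version. This changes $\E|\hat S|$ by at most $pe^{-n-p}\le1$. Define
\[
\epsilon_j=\sign\beta_j,\qquad u_j=|\beta_j|/h,\qquad x_j=\epsilon_jZ_j/h=u_j+\xi_j .
\]
The variables $\epsilon_j$, $u_j\sim\mathrm{Unif}[0,H]$ and $\xi_j\sim\cN(0,1)$ are all independent. We have $\sign Z=\epsilon\odot\sign x$ and $|Z|=h|x|$. Absorbing $\sign x$ into $V$, we can write $W=\epsilon\odot V$. For fixed $\beta$ and $w$, the vector $V$ is drawn from a kernel applied to $x$, and permuting $x$ permutes $V$ in distribution.

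\medskip
\underline{Step 2: Classifying the features.} Nothing in this step depends on $w$. We group the features in two ways, by $u_j$ and by $x_j$.

First, cut each interval $[l,l+1)$, $0\le l<H$, into equal \emph{buckets}. Use $N\lceil\sqrt\lambda\rceil$ \emph{fine} buckets if the interval is within distance $\sqrt\lambda+3$ of $\{0,H\}$, and $N$ \emph{coarse} buckets otherwise. For a bucket $J$, let $\nu_J(x)=\inf_{u\in J}\phi(x-u)$. If $u_j\in J$, let $\delta_j$ be the length of $J$. Using independent auxiliary randomness, mark $j$ as \emph{regular} with probability
\begin{equation}\label{eq:mark}
\frac{\nu_J(x_j)}{\phi(\xi_j)}\ge\frac{\phi(|\xi_j|+\delta_j)}{\phi(\xi_j)}\ge1-\delta_j(|\xi_j|+1).
\end{equation}
Let $G_J$ be the set of regular $j$ with $u_j\in J$. Call it \emph{balanced} if $|\sum_{j\in G_J}\epsilon_j|\le(\gamma+\eta)|G_J|$.

Second, let \emph{cell} $l$ be $\{j:x_j\in[l,l+1)\}$. Call $j$ \emph{near} if $|\xi_j|\le1$ and \emph{far} if $|\xi_j|>L$. Cell $l$ is \emph{interior} if $3\le l\le H-4$. An interior cell $l$ is \emph{covered} if it has at most $\lambda/4$ far members, and each of the cells $l-2$ and $l+2$ has at most $2\lambda$ members, of which at least $\lambda/2$ are near.

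Let $\mathcal L$ be the set of features that have $|\xi_j|>\sqrt\lambda$, or belong to an unbalanced $G_J$, or belong to an interior cell that is not covered. Every $j\notin\mathcal L$ has at least one of the following types:
\begin{enumerate}[(a)]
\item $j$ belongs to a balanced $G_J$;
\item $j$ is not regular and $\delta_j(|\xi_j|+1)\le\eta$;
\item $j$ is far and belongs to a covered cell.
\end{enumerate}
To check this, note that a regular $j\notin\mathcal L$ has type (a). Suppose $j\notin\mathcal L$ is not regular. If its bucket is fine, then $\delta_j(|\xi_j|+1)\le2/N\le\eta$. If $j$ is not far, then $\delta_j(|\xi_j|+1)\le(L+1)/N\le\eta$. In the remaining case $j$ is far and its bucket is coarse. Then $|\xi_j|\le\sqrt\lambda$ forces $x_j\in(3,H-3)$, so its cell is interior and hence covered.

\medskip
\underline{Step 3: Bounding the contribution of each type.} Throughout this step, fix $\beta$, $w$ and $k\in[p]$.

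\textit{Type (a).} Given the marks, the $x_j$ are independent, and those with $j\in G_J$ have a common density proportional to $\nu_J$. The conditional law of $V$ is therefore invariant under permutations within each $G_J$. By Lemma \ref{lem:exch}, the features of type (a) contribute at most $(\gamma+2\eta)k$ to $\sum_{j\in K_k}\sign W_j$, except with probability $2e^{-\eta^2k/8}$.

\textit{Type (b).} Given $(x,V)$, the set $K_k$ is fixed. By \eqref{eq:mark}, its members have type (b) independently, each with probability at most $\eta$. By Hoeffding's inequality, at most $2\eta k$ of them do, except with probability $e^{-2\eta^2k}$.

\textit{Type (c).} Let $\tau(i)$ be the feature with the $i$th smallest value of $x$. Condition on the order statistics $x_{(1)}<\dots<x_{(p)}$ and on $(V_{\tau(i)})_{i\in[p]}$. This fixes the cell of each rank $i$ and the set of ranks $\tau^{-1}(K_k)$. By Step 1, the law of $(V_{\tau(i)})_i$ given $x$ depends only on the order statistics. So the conditional law of the permutation $\tau$ is
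\begin{equation}\label{eq:posterior}
\Prob(\tau)\propto\exp\Big(\sum_ix_{(i)}u_{\tau(i)}\Big),
\end{equation}
and $\xi_{\tau(i)}=x_{(i)}-u_{\tau(i)}$ is a function of $\tau$.

For a set $I$ of ranks, let $E_I$ be the event that for all $i\in I$, the feature $\tau(i)$ lies in a covered cell and has $\xi_{\tau(i)}>L$. We claim that
\begin{equation}\label{eq:switch}
\Prob(E_I)\le(8e^{4-L})^{|I|}.
\end{equation}
Assume $E_I$ is nonempty. Let $\mathcal M$ be the set of injections $\iota:I\to[p]\setminus I$ that send each rank in a cell $l$ to a rank in cell $l-2$. The cell sizes are fixed by the conditioning, so $|\mathcal M|\le(2\lambda)^{|I|}$. For $\iota\in\mathcal M$, let
\[
E_{I,\iota}=\{\xi_{\tau(i)}>L\text{ and }|\xi_{\tau(\iota(i))}|\le1\text{ for all }i\in I\}.
\]
Each $\tau\in E_I$ lies in at least $(\lambda/4)^{|I|}$ of these events. Indeed, choose the values $\iota(i)$ one at a time. There are at least $\lambda/2$ near candidates for each, none of them is in $I$, and at most $\lambda/4$ have already been used.

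Now fix $\iota$ and exchange $\tau(i)$ with $\tau(i')$, where $i'=\iota(i)$, for every $i\in I$. This operation is a bijection on permutations. For $\tau\in E_{I,\iota}$ we have $1<x_{(i)}-x_{(i')}<3$ and
\[
u_{\tau(i')}-u_{\tau(i)}=x_{(i')}-x_{(i)}+\xi_{\tau(i)}-\xi_{\tau(i')}\ge L-4 .
\]
The operation thus multiplies the weight \eqref{eq:posterior} by
\[
\prod_{i\in I}\exp\big\{(x_{(i)}-x_{(i')})(u_{\tau(i')}-u_{\tau(i)})\big\}\ge e^{(L-4)|I|}.
\]
It follows that $\Prob(E_{I,\iota})\le e^{(4-L)|I|}$. Summing over $\iota$ gives $(\lambda/4)^{|I|}\Prob(E_I)\le(2\lambda e^{4-L})^{|I|}$, which is \eqref{eq:switch}.

Take a union bound over the at most $2^k$ subsets of $\tau^{-1}(K_k)$ of size $\lceil\eta k\rceil$. By \eqref{eq:L}, except with probability $e^{-k}$, at most $\eta k$ members of $K_k$ have type (c) with $\xi_j>L$. The same argument with cell $l+2$ handles $\xi_j<-L$.

We now combine the three types. Except with probability $5e^{-\eta^2k/8}$,
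\[
\sum_{j\in K_k}\sign W_j\le(\gamma+6\eta)k+|\mathcal L|=(\gamma_q-\eta)k+|\mathcal L|.
\]
By \eqref{eq:necessary}, $\Prob(\hat k=k,\ k>|\mathcal L|/\eta\mid\beta)\le5e^{-\eta^2k/8}$. Since $\mathcal L$ does not depend on $w$,
\begin{equation}\label{eq:lost}
\sup_{w\in\mathcal W}\E\big[\,|\hat S|\mid\beta\big]\le\frac1\eta\E\big[\,|\mathcal L|\mid\beta\big]+\sum_{k\ge1}5ke^{-\eta^2k/8}.
\end{equation}

\medskip
\underline{Step 4: The size of $\mathcal L$.} We now average over $\beta$ and count the three parts of $\mathcal L$. The expected number of features with $|\xi_j|>\sqrt\lambda$ is at most $2pe^{-\lambda/2}$.

The signs $\epsilon_j$ are independent of the sets $G_J$. By Hoeffding's inequality,
\[
\E\big[\,|G_J|\,\mathbb I(G_J\text{ unbalanced})\big]\le\E\big[2|G_J|e^{-\eta^2|G_J|/2}\big]\le C\,\E e^{-\eta^2|G_J|/4}.
\]
If $J$ has length $\delta$, then $|G_J|$ is binomial, and its mean is at least $\lambda\delta(1-2\delta)\ge\lambda\delta/2$ by \eqref{eq:mark}. The last display is then at most $Ce^{-c\lambda\delta}$. There are at most $NH\le Np$ coarse buckets and at most $C\lambda$ fine ones. Together they contribute at most $Cpe^{-c\lambda}+C\lambda e^{-c\sqrt\lambda}\le Cpe^{-c\lambda}+C$.

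Finally, the size of any cell is binomial with mean at most $\lambda$. Its number of far members is binomial with mean at most $\lambda\Prob(|\xi_1|>L)\le\lambda/8$. If cell $l$ is interior, the intervals defining cells $l\pm2$ lie in $[1,H-1]$. Their numbers of near members are then binomial with mean $\lambda\Prob(|\xi_1|\le1)>0.68\lambda$. By Chernoff's bound, an interior cell fails to be covered with probability at most $5e^{-c\lambda}$. By Cauchy--Schwarz, such cells contain at most $H(\lambda^2+\lambda)^{1/2}(5e^{-c\lambda})^{1/2}\le Cpe^{-c\lambda/2}$ features in expectation.

Hence $\E|\mathcal L|\le C+Cpe^{-c\lambda}$, and \eqref{eq:lost} gives \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{app:lower}

We first describe least squares for a general factor design in the linear model, with $n>p+r+1$. Regress $\by$ on $[\bA Q,\bB]$, and call the coefficients $(\hat\theta,\hat\beta)$. Swapping feature $j$ with its knockoff negates $\hat\beta_j$ and changes nothing else. The error $(\hat\theta-\theta,\hat\beta-\beta)$ is centered and independent of $\beta$. By the formula for the mean of an inverse Wishart matrix, its covariance is
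\begin{equation}\label{eq:ols}
\frac{\sigma^2}{n-p-r-1}\begin{bmatrix}(Q^\top\Gamma Q)^{-1}&0\\0&D^{-1}\end{bmatrix}.
\end{equation}

Return to the equicorrelated case. For any odd function $\psi$, the statistic $W_j=\psi(\hat\beta_j)$ belongs to $\mathcal W$, and the oracle may choose $\psi$ using $\beta$. Let $e=\hat\beta-\beta$, $v^2=\E e_j^2$ and $L^2=8/(q\,\ppos)$. We may assume $n\ge2p+4$, so that $v/b\le C/\sqrt n$, and we may also assume $Lv\le b/4$. If either assumption fails, then $p/\sqrt n\ge c\sqrt p$, and both claimed lower bounds are nonpositive once $C$ is large enough.

For the first bound, define
\[
\mathcal R=\{t\in[b/4,3b/4]:|t+\beta_i|>Lv\text{ for every }i\text{ with }\beta_i<0\},\qquad
W_j=\mathbb I(\hat\beta_j\in\mathcal R)-\mathbb I(-\hat\beta_j\in\mathcal R).
\]
Define $\mathcal R_j\supset\mathcal R$ in the same way, omitting $i=j$. This set is independent of $(\beta_j,e_j)$. It contains any given $t\in[b/4,3b/4]$ with probability
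\[
\vartheta=\{1-2(1-\ppos)Lv/b\}^{p-1}\ge e^{-4Lvp/b}.
\]
If $W_j=-1$, then $-\hat\beta_j\in\mathcal R_j$, and $|e_j|>Lv$ whatever the sign of $\beta_j$. So $\Prob(W_j=-1)\le\vartheta/L^2$ by Chebyshev's inequality. If $\beta_j>0$, then $\mathcal R=\mathcal R_j$. Given any value of $e_j$ with $|e_j|\le Lv$, the event $\{\beta_j>0,\ \hat\beta_j\in[b/4,3b/4]\}$ has probability $\ppos/2$. So $\Prob(W_j=1)\ge\vartheta(1-L^{-2})\ppos/2$. By \eqref{eq:sufficient},
\[
\E|\hat S|\ge p\,\vartheta\,\ppos\left(\frac7{16}-\frac18\right)-\frac1q ,
\]
which proves the first bound.

For the second, let $W_j=\hat\beta_j\sign(\beta_i)$, where $|\beta_i|$ is the magnitude closest to $|\hat\beta_j|$. If $W_j\le0$, then either $|\beta_j|\le|e_j|$, or some other magnitude lies within $2|e_j|$ of $|\beta_j|$. This has probability at most $\{1+4(p-1)\}\E|e_j|/b\le4pv/b$. Now \eqref{eq:sufficient} gives $\Por\ge1-(1+1/q)4pv/b-1/(qp)$. \qed

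\subsection{Proofs for Section \ref{sec:glm}}

\begin{proof}[Proof of Proposition \ref{prop:ties}]
Let $\epsilon_j=\sign\beta_j$ if $\beta_j\ne0$, and $\epsilon_j=1$ otherwise. Put $\bB'=\bB\diag(\epsilon)$. Then $\bX\beta=\bA\beta+\bB'|\beta|$, and $V=\epsilon\odot W$ is distributed as $w([\bA+\bB',\bA-\bB'],\by)$. Within a class, the columns of $\bA$ are identical, those of $\bB'$ are i.i.d., and $|\beta_j|$ is constant. So the law of $V$ is invariant under permutations within classes.

Let $\eta=(\gamma_q-\gamma)/3$, and apply Lemma \ref{lem:exch} to the classes not counted in $R$. For features with $\beta_j=0$, the signs of the nonzero $W_j$ are independent fair coins given $|W|$ \citep{cfjl}. Their sum over $K_k$ exceeds $\eta k$ with probability at most $e^{-\eta^2k/2}$. Thus $\sum_{j\in K_k}\sign W_j\le(\gamma_q-\eta)k+R$, except with probability $3e^{-\eta^2k/8}$. By \eqref{eq:necessary}, $\Prob(\hat k=k)\le3e^{-\eta^2k/8}$ for all $k>R/\eta$. With $c=\eta^2/16$, we obtain $\E e^{c|\hat S|}\le e^{cR/\eta}+C$.
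\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:glm}]
Cut $[0,b]$ into $M$ equal intervals. Let $\beta'_j$ have the sign of $\beta_j$, and let $|\beta'_j|$ be the midpoint of the interval containing $|\beta_j|$. The differences $\beta_j-\beta'_j$ are independent and centered, with variance $b^2/(12M^2)$. Let $d(\beta)$ be the Kullback--Leibler divergence of the law of the data under $\beta$ from its law under $\beta'$. Since $\Tr\Sigma=p$,
\[
\E\,d(\beta)\le\kappa n\,\E[(\beta-\beta')^\top\Sigma(\beta-\beta')]=\frac{\kappa b^2np}{12M^2}.
\]

Apply Proposition \ref{prop:ties} to $\beta'$, with $\gamma$ halfway between $|2\ppos-1|$ and $\gamma_q$. There are at most $pM/m$ classes. Given the magnitudes, a class of size $s$ is counted in $R$ with probability at most $2e^{-cs}$. Hence $\E R\le CpM/m$. For every $w\in\mathcal W$, the variational formula for relative entropy gives
\[
c\,\E_\beta|\hat S|\le d(\beta)+\log\E_{\beta'}e^{c|\hat S|}\le d(\beta)+C(1+R),
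\]
where subscripts indicate the coefficients generating the data. The right side does not depend on $w$. Therefore $\Por\le C(n/M^2+M/m+1/p)$, and we take $M=\lceil(nm)^{1/3}\rceil$.
\end{proof}

\section{Proofs for Section \ref{sec:bayes}}

\subsection{Projections of mixtures}

We use two classical inequalities. The geometric Brascamp--Lieb inequality \citep{ball} states that if unit vectors $v_j\in\R^r$ and weights $\mu_j>0$ satisfy $\sum_j\mu_jv_jv_j^\top=I_r$, then for nonnegative integrable $F_j$,
\begin{equation}\label{eq:bl}
\int_{\R^r}\prod_jF_j(\langle v_j,\omega\rangle)^{\mu_j}\,d\omega\le\prod_j\Big(\int_\R F_j\Big)^{\mu_j}.
\end{equation}
The sharp Hausdorff--Young inequality \citep{beckner} states that for $k\ge2$, $k'=k/(k-1)$ and $\hat f(t)=\int e^{itx}f(x)\,dx$, we have $\int|\hat f|^k\le2\pi(k')^{(k-1)/2}k^{-1/2}\|f\|_{k'}^k$. A probability density bounded by $M$ has $\|f\|_{k'}^k\le M$, and so
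\begin{equation}\label{eq:hy}
\int_\R|\hat f|^k\le2\pi M\sqrt{e/k}.
\end{equation}
We also use that a ball of radius $R\sqrt r$ in $\R^r$ has volume at most $(5R)^r$.

\begin{lemma}\label{lem:bl}
Let $Q$ come from a factor design, and let $\alpha\in[1/4,3/4]$. Suppose that $\Delta_1,\dots,\Delta_p$ are independent with densities $\alpha f_j+(1-\alpha)g_j$, where $f_j\le M_0$ and $g_j\le M_1$ are probability densities. For a universal constant $C$,
\[
\int_{\R^r}\big|\E e^{i\langle\omega,Q^\top\Delta\rangle}\big|\,d\omega\le\prod_{j=1}^p\big\{C(\alpha^{1/\mu_j}M_0+M_1)\big\}^{\mu_j}.
\]
By Fourier inversion, the same quantity bounds the density of $Q^\top\Delta$.
\end{lemma}
\begin{proof}
Let $\psi_j$ be the characteristic function of $\Delta_j$. Apply \eqref{eq:bl} with $v_j=Q_j/\sqrt{\mu_j}$ and $F_j(t)=|\psi_j(\sqrt{\mu_j}\,t)|^{1/\mu_j}$. The integral is at most
\[
\prod_j\Big(\mu_j^{-1/2}\int|\psi_j|^{1/\mu_j}\Big)^{\mu_j}.
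\]
Fix $j$ and let $k=\lfloor1/\mu_j\rfloor\ge2$. Since $|\psi_j|\le1$,
\[
\int|\psi_j|^{1/\mu_j}\le\sum_{l=0}^k\binom kl\alpha^{k-l}(1-\alpha)^l\int|\hat f_j|^{k-l}|\hat g_j|^l .
\]
By \eqref{eq:hy}, the term $l=0$ is at most $C\alpha^kM_0/\sqrt k$. By Cauchy--Schwarz, \eqref{eq:hy} and the bounds on $\alpha$, the term $l=1$ is at most
\[
Ck\alpha^{k}\sqrt{M_0M_1}\le Ck\alpha^{k/2}(\alpha^kM_0+M_1)\le C(\alpha^kM_0+M_1)/\sqrt k .
\]
For $l\ge2$, use $|\hat f_j|\le1$ and \eqref{eq:hy}. With $B\sim\mathrm{Bin}(k,1-\alpha)$, these terms sum to at most $CM_1\E(1+B)^{-1/2}$. This is at most $CM_1/\sqrt k$, because $\E(1+B)^{-1}\le1/\{(k+1)(1-\alpha)\}$. Finally, $\mu_j^{-1/2}\le\sqrt{2k}$ and $\alpha^k\le4\alpha^{1/\mu_j}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:factor}(i)}

Let $m=1/\mu_{\max}$ and $h=\sigma/(2\sqrt{n+p})$. Then $m\to\infty$, $2^{-m}/h\to0$ and $1\le r\le p/m$, and we may assume $h\le b$. By Lemma \ref{lem:reduction}, it suffices to study $W=s\odot V$, where $s=\sign Z$ and $V$ is drawn from a kernel applied to $a=|Z|$ and $\theta=Q^\top\beta$. Since $w$ does not depend on $\beta$, the vectors $V$ and $s$ are conditionally independent given $(a,\theta)$.

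Let $s'$ be a conditionally independent copy of $s$ given $(a,\theta)$. Its joint law with $s$ does not involve $w$. Steps 1 and 2 show that
\begin{equation}\label{eq:overlap}
\langle s,s'\rangle/p\to0\quad\text{in probability},
\end{equation}
and Step 3 deduces the result.

\medskip
\underline{Step 1: One coordinate.} Let $\varrho(z)=(2b)^{-1}\int_{-b}^b\phi_h(z-x)\,dx$ be the density of $Z_1$. Let $\beta_1^*$ be a conditionally independent copy of $\beta_1$ given $Z_1$. For $x,x'\in[-b,b]$ with midpoint $\bar x$, the joint density of $(\beta_1,\beta_1^*)$ is
\[
\frac1{(2b)^2}\int\frac{\phi_h(z-x)\phi_h(z-x')}{\varrho(z)}\,dz=\frac{\phi_{\sqrt2h}(x-x')}{(2b)^2}\int\frac{\phi_{h/\sqrt2}(z-\bar x)}{\varrho(z)}\,dz .
\]
Some subinterval of $[-b,b]$ of length $h$ contains $\bar x$, so $\varrho(z)\ge(2b)^{-1}\phi(|z-\bar x|/h+1)$. The last integral is thus at most $2\sqrt2\,b\int e^{-t^2+(|t|+1)^2/2}\,dt\le Cb$. The joint density is therefore at most $(C/b)\phi_{\sqrt2h}(x-x')$ on $[-b,b]^2$. Integrating along lines,
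\begin{equation}\label{eq:densities}
\beta_1-\beta_1^*\text{ has density at most }C/h,\qquad\beta_1+\beta_1^*\text{ has density at most }C/b .
\end{equation}

\medskip
\underline{Step 2: A truncated second moment.} Let $F(\cdot\mid z)$ be the density of $\theta$ given $Z=z$. The vector $s$ is uniform and independent of $a$, so the density of $\theta$ given $a$ is $\bar F(\cdot\mid a)=2^{-p}\sum_sF(\cdot\mid s\odot a)$. Given $a$, the joint density of $(s,s',\theta)$ is
\[
4^{-p}\,F(\theta\mid s\odot a)\,F(\theta\mid s'\odot a)/\bar F(\theta\mid a).
\]
Fix $\delta\in(0,1)$. Let $\Lambda=\delta^{-1}(5b/\sqrt\delta)^r$ and $\mathcal G=\{\bar F(\theta\mid a)\ge1/\Lambda\}$. Since $\E\|\theta\|^2=rb^2/3$, the vector $\theta$ leaves the ball of radius $b\sqrt{r/\delta}$ with probability at most $\delta$. Integrating $\bar F$ over the part of this ball where it is below $1/\Lambda$ gives at most $\delta$. Hence $\Prob(\mathcal G^c)\le2\delta$. Substituting $\chi=s\odot s'$, we have for every real $t$
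\begin{equation}\label{eq:second}
\E\big[e^{t\langle s,s'\rangle}\mathbb I(\mathcal G)\big]\le\Lambda\,2^{-p}\sum_{\chi\in\{\pm1\}^p}e^{t\sum_j\chi_j}\ \E\int F(y\mid Z)F(y\mid\chi\odot Z)\,dy .
\end{equation}

Let $\varphi(\cdot\mid z)$ be the characteristic function of $\beta_1$ given $Z_1=z$. Symmetry gives $\varphi(u\mid-z)=\varphi(-u\mid z)$. The $\beta_j$ are independent given $Z$, so by Plancherel's theorem the last expectation in \eqref{eq:second} equals
\[
\frac1{(2\pi)^r}\,\E\int\prod_j\varphi(\langle Q_j,\omega\rangle\mid Z_j)\,\overline{\varphi(\langle Q_j,\omega\rangle\mid\chi_jZ_j)}\,d\omega
=\frac1{(2\pi)^r}\int\prod_j\E e^{i\langle Q_j,\omega\rangle(\beta_1-\chi_j\beta_1^*)}\,d\omega .
\]
To justify Plancherel and Fubini here, note that the supremum of the conditional density of $\beta_1$ given $Z_1$ has expectation $(2b)^{-1}\int\sup_{|x|\le b}\phi_h(z-x)\,dz<\infty$. Hence $\E\int|\varphi(u\mid Z_1)|^2\,du<\infty$. Keeping $r$ factors with linearly independent $Q_j$ and bounding the others by one gives absolute integrability.

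Now sum over $\chi$. The right side of \eqref{eq:second} becomes
\[
\frac{\Lambda(\cosh t)^p}{(2\pi)^r}\int\E e^{i\langle\omega,Q^\top\Delta\rangle}\,d\omega ,
\]
where the $\Delta_j$ are independent. Each has the law of $\beta_1-\beta_1^*$ with probability $\alpha=e^t/(2\cosh t)$, and the law of $\beta_1+\beta_1^*$ otherwise.

Take $t=\pm L/m$ for a constant $L>0$. For large $p$, we have $\alpha\in[1/4,3/4]$ and
\[
\alpha^{1/\mu_j}\le\alpha^m\le e^L2^{-m}\le h/b .
\]
Lemma \ref{lem:bl} and \eqref{eq:densities} then bound \eqref{eq:second} by $\Lambda e^{pt^2/2}(C/b)^r\le C_\delta^re^{pt^2/2}$, where $C_\delta\ge1$ depends only on $\delta$. By Markov's inequality and $r\le p/m$,
\[
\Prob(|\langle s,s'\rangle|>\delta p)\le2\delta+2\exp\left\{\frac pm\left(\log C_\delta+\frac{L^2}{2m}-\delta L\right)\right\}.
\]
Choose $L$ so that $\log C_\delta+1-\delta L\le\log\delta$. Since $p/m\ge1$ and $m\to\infty$, the right side is eventually at most $4\delta$. This proves \eqref{eq:overlap}.

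\medskip
\underline{Step 3: From overlap to power.} Let $\Omega=\E[ss^\top\mid a,\theta]$. Its Frobenius norm satisfies $\E\|\Omega\|_F^2=\E\langle s,s'\rangle^2=o(p^2)$. Order the features by decreasing $|V_j|$, breaking ties by index, and let $S_k$ be the sum of $\sign W_j$ over the first $k$. Then $S_k=\langle v,s\rangle$ for a vector $v\in\{0,\pm1\}^p$ determined by $V$. By conditional independence,
\[
\E S_k^2=\E[v^\top\Omega v]\le p\,\E\|\Omega\|_F=o(p^2),
\]
uniformly in $k$ and $w$. The increments of $S_k$ are at most one in absolute value. Comparing with a grid of $N$ values of $k$ gives
\[
\E\max_k|S_k|\le\lceil p/N\rceil+N\max_k\E|S_k| .
\]
By \eqref{eq:necessary}, $\gamma_q|\hat S|\le\max_k|S_k|$. Therefore $\limsup\Pba\le1/(\gamma_qN)$ for every $N$. \qed

\subsection{Proof of Theorem \ref{thm:factor}(ii)}

Let $m=1/\mu_{\min}$. Then $m\to\infty$ and $1\le r\le C_0p/m$ for a constant $C_0$. In particular $n-p-r-1\ge n/3$ for large $p$. Take $(\hat\theta,\hat\beta)$ from Appendix \ref{app:lower}, and define
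\[
\hat s=\operatorname*{arg\,min}_{s\in\{\pm1\}^p}\big\|\hat\theta-Q^\top(s\odot|\hat\beta|)\big\|,\qquad W=\hat s\odot\hat\beta,
\]
with ties broken lexicographically. Swaps do not change $\hat s$, so $W$ is a feature statistic.

For $K\subset[p]$, let $\hat\beta^K$ agree with $\hat\beta$ on $K$ and vanish elsewhere. If $\hat K=\{j:W_j<0\}$, then $\hat s\odot|\hat\beta|=\hat\beta-2\hat\beta^{\hat K}$. Comparing $\hat s$ with the candidate $\sign\hat\beta$ and using the triangle inequality gives
\[
\|Q^\top\hat\beta^{\hat K}\|\le\|\hat\theta-Q^\top\hat\beta\| .
\]
By \eqref{eq:ols}, the right side has second moment at most $Cr/n$. Fix $\delta\in(0,1)$ and let $h=C_\delta/\sqrt n$ for a large constant $C_\delta$. With probability at least $1-\delta$, we then have $\|Q^\top\hat\beta^{\hat K}\|\le h\sqrt r$. We show that no large set satisfies this inequality.

Condition on $\hat\beta-\beta$. The $\hat\beta_j$ are then independent, with densities at most $1/(2b)$. Let $\Delta^K$ agree with $\hat\beta$ on $K$ and have fresh independent $\cN(0,h^2)$ entries elsewhere. The image of these fresh entries under $Q^\top$ has second moment at most $h^2r$, so its norm is at most $2h\sqrt r$ with probability at least $3/4$. Hence
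\[
\Prob(\|Q^\top\hat\beta^K\|\le h\sqrt r)\le\tfrac43\,\Prob(\|Q^\top\Delta^K\|\le3h\sqrt r).
\]

Let $t=L/m$ for a constant $L>0$, and let $\alpha=1/(1+e^t)$. A random set that includes each index independently with probability $1-\alpha$ equals $K$ with probability $\alpha^pe^{t|K|}$. For this random set and large $p$, Lemma \ref{lem:bl} applies to $\Delta^K$ with $M_0=1/h$ and $M_1=1/b$. Therefore
\begin{align*}
\sum_Ke^{t|K|}\,\Prob(\|Q^\top\hat\beta^K\|\le h\sqrt r)
&\le\tfrac43\,\alpha^{-p}(15h)^r\prod_j\big\{C(\alpha^{1/\mu_j}/h+1/b)\big\}^{\mu_j}\\
&=\tfrac43\prod_j\big\{15C(1+h\alpha^{-1/\mu_j}/b)\big\}^{\mu_j}.
\end{align*}
We have $h\alpha^{-1/\mu_j}\le e^L2^mh\to0$. So for large $p$ the sum is at most $C_1^r$, with $C_1$ universal. The probability that some $K$ with $|K|\ge\delta p$ satisfies $\|Q^\top\hat\beta^K\|\le h\sqrt r$ is then at most
\[
C_1^re^{-\delta Lp/m}\le\big(C_1e^{-\delta L/C_0}\big)^r\le\delta,
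\]
provided $L$ is large enough.

Thus $|\hat K|<\delta p$ with probability at least $1-2\delta$. Almost surely no $W_j$ vanishes, so on this event \eqref{eq:sufficient} gives $|\hat S|\ge(1-\delta)p-(\delta p+1)/q$. Letting $p\to\infty$ and then $\delta\to0$ shows that $\Pba\to1$. \qed

\end{document}
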